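# Dividing Information between Selection and Inference in Multivariable Mendelian Randomization with Many Weak Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Data thinning has been proposed for summary-data multivariable Mendelian randomization (MVMR) as a way to obtain two independent folds, one for selecting risk factors and one for inference. We ask whether each fold can be guaranteed half of the information about the causal effects. Thinning gives no such guarantee: each fold keeps about a quarter when instruments are weak and diffuse, and can keep a vanishing fraction when they are sparse. We prove that no exact decomposition into independent folds guarantees both folds a positive share with probability tending to one. We then introduce pilot thinning, which uses a small pilot fold to find a few influential variants, thins those, and assigns the others at random. Given the pilot, its folds are exactly independent and Gaussian. With $p$ variants and information at least $\Lambda$, each fold receives its nominal share up to an error of order $(\log p/\Lambda)^{1/3}$, uniformly over independent distributions of the genetic effects. This rate is minimax among all sequential variant-by-variant schemes when $p^{\nu}\le\Lambda\le p^{3/2-\nu}$ for a fixed $\nu>0$. A vanishing error is achievable by such schemes if and only if $\Lambda/\log p\to\infty$.

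## 1 Introduction

MVMR with many correlated exposures usually begins by selecting or grouping risk factors. Wu, Davies and Ye [1] do this with their MVMR-PACS estimator, and use data thinning [2] to keep selection separate from inference. Thinning adds noise to the summary statistics of each single-nucleotide polymorphism (SNP) so as to produce independent folds that contain every SNP. The older alternative, SNP splitting, sends each SNP whole to one fold. It is noted in [1] that two-fold thinning halves the instrument strength parameter. This leaves open what share of the information each fold receives, and whether another division does better.

Existing theory favors thinning. A fold thinned with fraction $\epsilon$ has exactly a fraction $\epsilon$ of the Fisher information [2]. Rasines and Young [3] show that Gaussian randomization improves on random sample splitting under convex criteria; see also [4] and the review [5]. Dharamshi et al. [6] place both methods in one class of generalized thinning operations.

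These comparisons use the Fisher information for a fixed parameter vector. In MVMR, however, every SNP has its own nuisance parameter, as in the Neyman–Scott problem [7]. The usable information then depends on how well those parameters can be estimated [8–10], and thinning makes them harder to estimate. Kawano, Parker and Li [11] quantify this last effect in small area estimation. Adaptive sample splits have been developed for randomization tests [12] and multiple testing [13]. To our knowledge, none of this work determines how the information about a common parameter can be divided in the presence of many nuisance parameters.

Here we answer that question for MVMR. We show that every generalized thinning fails for some configuration of instruments (Theorem 1). We show that the failure disappears when the folds need only be independent given a small pilot (Theorem 2). Finally, we determine the smallest loss achievable with a pilot (Theorem 3).

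## 2 Results

### 2.1 Overview of pilot thinning

Thinning and splitting fail for opposite reasons. Thinning a weak SNP reduces both its share of the outcome data and the accuracy of its estimated effects on the exposures. Splitting avoids the second loss, but it cannot divide an influential SNP. With highly correlated exposures, influence is not the same as marginal strength, because a moderately strong SNP may be the only one that separates two exposures.

Pilot thinning first thins off a fraction $\delta$ of every SNP. From this pilot it chooses about $\delta^{-2}$ SNPs by a determinant criterion. These are thinned, and the rest are split at random (Section 4.4). Given the pilot, each fold is an ordinary MVMR summary dataset. One can therefore run MVMR-PACS on one fold and carry out inference on another, as in [1].

### 2.2 The share kept by a thinned fold

We measure information by the local power of exact tests, averaged over a distribution of SNP effects (Section 4.3). Consider one exposure with independent centered normal SNP effects and mean $F$-statistic $F$. A fold thinned with fraction $\epsilon$ keeps the share

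$$
\frac{\epsilon^2F}{1+\epsilon(F-1)} \tag{1}
$$

of the expected information. This tends to $\epsilon^2$ as the instruments weaken.

**Table 1.** Share of information in one fold. The last column is the limit as $p\to\infty$, for every $F>1$.

| Nominal share | Thinning, $F=1.1$ | $F=1.31$ | $F=2$ | $F=10$ | Pilot thinning |
|---|---|---|---|---|---|
| 1/2 | 0.262 | 0.284 | 0.333 | 0.455 | 0.5 |
| 1/5 | 0.043 | 0.049 | 0.067 | 0.143 | 0.2 |

For scale, the conditional $F$-statistics in the lipid analysis of [1] are at most 1.31. Sparse effects can be worse than normal ones. If the relevant SNPs are detectable in the full data but not in a thinned fold, the share of each fold tends to zero.

### 2.3 Limits on any division

Other decompositions into independent folds do not solve the problem, even if they use unequal fractions, rotate across SNPs, or are nonlinear. For large $p$, a decomposition that gives both folds a share $s$ with probability $1-\eta$ in every configuration must have $s\le 2\eta/(1-\eta)$. The configurations responsible satisfy the instrument strength conditions of [1].

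Pilot thinning gives both folds a share tending to $1/2$ in probability. If the information is at least $\Lambda$ in every direction, the expected error is of order $(\log p/\Lambda)^{1/3}$, simultaneously for all linear combinations of the causal effects.

The cube root comes from two competing costs. The pilot uses a share $\delta$. It cannot detect squared effects below about $\delta^{-1}\log p$, and random assignment of such SNPs produces an imbalance of order $\{\log p/(\delta\Lambda)\}^{1/2}$. Theorem 3 shows that, for $p^\nu\le\Lambda\le p^{3/2-\nu}$, further rounds of adaptive sampling cannot improve this balance.

## 3 Discussion

The usual ranking of thinning and splitting does not carry over to many weak instruments. Neither method is reliable alone, and the choice between them has to be made for each SNP from the data. The gain also appears in the quantities used in [1]. Two-fold pilot thinning multiplies the instrument strength parameter by $1/\sqrt2$ rather than $1/2$ (Corollary 1).

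The results have several limitations. First, when $\Lambda$ grows faster than $\log p$ but more slowly than every power of $p$, we only locate the minimax error between $(\log p/\Lambda)^{1/2}$ and $(\log p/\Lambda)^{1/3}$.

Second, Theorem 3 covers pilots that sample individual SNPs, and it measures each fold conditionally on the pilot. It does not cover adaptive rotations across SNPs, or an accounting that merges the pilot into one fold.

Third, the optimal tests in Section 4.3 use the distribution of SNP effects, whose estimation we do not study. The division itself does not use that distribution. Our constants depend on the number of exposures, and we report no simulations.

Fourth, as in [1], a causal interpretation after selection requires a correct working model. Under a wrong grouping, the working estimand in a fold depends on the fractions assigned to that fold.

## 4 Methods

### 4.1 Model

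There are $p\ge2$ SNPs and a fixed number $K$ of exposures. We divide each SNP's summary statistics by the standard error of its outcome association and write $Y_j=(\hat\gamma_j^T,\hat\Gamma_j)^T$.

**Assumption 1.** The variables $\hat\gamma_j\sim N(\gamma_j,V_j)$ and $\hat\Gamma_j\sim N(\gamma_j^T\beta,1)$, $j=1,\dots,p$, are mutually independent. The $V_j$ are known, with $0\prec V_j\preceq\kappa I$.

Fix a value $\beta_0$ of the causal effects. Following [8, 10, 14], put $\sigma_j^2=1+\beta_0^TV_j\beta_0$, $g_j=V_j\beta_0/\sigma_j^2$, and

$$
R_j=(\hat\Gamma_j-\hat\gamma_j^T\beta_0)/\sigma_j,\qquad T_j=\hat\gamma_j/\sigma_j+g_jR_j .
$$

These two statistics are independent. At $\beta=\beta_0+h$ with $h$ small,

$$
T_j\sim N(\theta_j,\Omega_j),\qquad R_j\sim N\!\left(\frac{h^T\theta_j}{1+g_j^Th},\,1\right), \tag{2}
$$

where $\theta_j=(\gamma_j+g_j\gamma_j^Th)/\sigma_j$ and $0\prec\Omega_j=V_j/\sigma_j^2-g_jg_j^T\preceq\kappa I$. We use $\theta_j$ as the nuisance parameter. At $h=0$ it equals $\gamma_j/\sigma_j$.

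An *effect distribution* $\pi$ makes $\theta_1,\dots,\theta_p$ independent with finite second moments. They need not be identically distributed, and the coordinates of each $\theta_j$ may be arbitrarily dependent. Point masses give the fixed-effect model of [1]. Unless stated otherwise, expectations are taken at $h=0$ with $\theta\sim\pi$.

### 4.2 Divisions of summary data

A *fixed division* first draws an auxiliary variable $\omega$ independently of the data. Given $\omega$, it applies a generalized thinning in the sense of [6]. That is, a randomized rule free of the parameters produces folds $\mathcal D_1,\mathcal D_2$ that together determine the data and are independent for every $(\gamma_1,\dots,\gamma_p,\beta)$. Thinning, SNP splitting and the Gaussian decompositions of [3, 4] are fixed divisions.

To allow a pilot, use independent Brownian bridges to embed each $Y_j$ in a Brownian motion $Y_j(t)$, $0\le t\le1$, with drift $(\gamma_j^T,\gamma_j^T\beta)^T$ and $Y_j(1)=Y_j$. An increment of length $f$ is a thinned piece with fraction $f$.

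A *sequential division* takes finitely many steps. At each step it uses past observations and independent randomization to choose a SNP and observe a further increment of its path. It ends having used a fraction $\tau_j$ of SNP $j$, and chooses $f_{ji}\ge0$ with $\sum_if_{ji}=1-\tau_j$. The remaining path is cut, in order, into increments of lengths $f_{j1},f_{j2},\dots$, which form the folds $\mathcal D_1,\mathcal D_2,\dots$.

Let $\mathcal F$ contain the pilot observations and all these choices. For fixed parameters and given $\mathcal F$, the folds are independent, and fold $i$ consists of independent variables

$$
\hat\gamma_j^{(i)}\sim N(f_{ji}\gamma_j,f_{ji}V_j),\qquad \hat\Gamma_j^{(i)}\sim N(f_{ji}\gamma_j^T\beta,f_{ji}).
$$

We write $T_j^{(i)},R_j^{(i)}$ for the transformed pieces, with $i=0$ denoting the pilot total.

### 4.3 Information in a fold

For a sequential division, let $m_j=E(\theta_j\mid T_j)$ and $m_{ji}=E(\theta_j\mid\mathcal F,\mathcal D_i)$. Define

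$$
\mathcal I=\sum_jm_jm_j^T,\qquad \mathcal I_i=\sum_jf_{ji}m_{ji}m_{ji}^T .
$$

The full-data score for $h$ is $\sum_jm_jR_j$, the efficient score familiar from [8–10]. Its Fisher information is $J=E\mathcal I$. The next proposition applies standard conditioning arguments to interpret $\mathcal I_i$.

**Proposition 1.** Consider a sequential division.

1. Among tests based on $(\mathcal F,\mathcal D_i)$ whose rejection probability at $\beta_0$, given $\mathcal F$, is $\alpha$ for every $\theta$, the largest derivative of the $\pi$-averaged power in direction $v$ is $\phi(z_\alpha)E(v^T\mathcal I_iv)^{1/2}$. Here $\phi$ and $z_\alpha$ are the standard normal density and upper quantile. For the full data the same holds with $\mathcal I$.
2. With $d_{ji}=m_j-m_{ji}$,

$$
E\Big(\mathcal I-\sum_i\mathcal I_i\Big)=E\sum_j\Big(\tau_jm_jm_j^T+\sum_if_{ji}d_{ji}d_{ji}^T\Big)\succeq0. \tag{3}
$$

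Identity (3) shows that splitting loses nothing on average, whereas thinning loses the increase in the mean squared error of estimating $\theta_j$. For normal effects this increase is the thinning gap of [11].

To obtain (1), take $K=1$, $V_j=1$, $\beta_0=0$ and $\theta_j\sim N(0,F-1)$. Then $Em_{ji}^2=\epsilon(F-1)^2/\{1+\epsilon(F-1)\}$ and $Em_j^2=(F-1)^2/F$.

For an arbitrary fixed division, let $J_i$ be the Fisher information for $h$ at zero in $\mathcal D_i$, given $\omega$ and with $\theta\sim\pi$. When the division only assigns fractions to SNPs, $J_i=E(\mathcal I_i\mid\omega)$.

### 4.4 Pilot thinning

Choose nominal shares $\epsilon_i>0$ summing to one and a pilot fraction $\delta\in(0,1/2]$. Put $N=\max(2K,\lceil\delta^{-2}\rceil)$.

1. Thin off a fraction $\delta$ of every SNP, and set $x_j=\hat\gamma_j^{(0)}/\delta$.
2. Start with a set $\mathcal S$ of $N$ SNPs. Exchange a member for a nonmember as long as this increases the determinant of $G=I+\sum_{j\in\mathcal S}x_jx_j^T$. If $N\ge p$, let $\mathcal S$ contain all SNPs.
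3. For $j\in\mathcal S$, set $f_{ji}=(1-\delta)\epsilon_i$.
4. Independently for each $j\notin\mathcal S$, give the whole remaining fraction $1-\delta$ to one fold, choosing fold $i$ with probability $\epsilon_i$.

Step 2 is the exchange algorithm for D-optimal design [15, 16]. The allocation uses only exposure data, and it depends on neither $\beta_0$ nor $\pi$.

### 4.5 Theoretical analysis

#### 4.5.1 Fixed divisions

**Theorem 1** (No fixed division guarantees a positive share). Let $K=1$ and $V_j=1$. Fix $s\in(0,1/2]$ and $\eta\ge0$ with $2\eta<s(1-\eta)$. For all sufficiently large $p$, every fixed division has at least one of the following properties.

(a) For some $j$, when $\beta_0=-1$, $\theta_j=p^{3/8}$ and all other effects are zero, $P(J_2<sJ)>\eta$.

(b) Let $\rho=p^{-1/4}$ and $a^2=(2+s)\log(1/\rho)$. When $\beta_0=1$ and each $\theta_j$ equals $a/2$ with probability $\rho$ and zero otherwise, $P(J_1<sJ)>\eta$.

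For thinning into equal halves, both $J_1/J$ and $J_2/J$ tend to zero in configuration (b).

In (a) we have $J_2=J-J_1$, so conditional inference cannot recover the loss by reusing the selection fold as an instrument. In both configurations, $\sum_j\gamma_j^2/\sqrt p\to\infty$ in probability and $\max_j\gamma_j^2/p\to0$, which are the strength conditions needed in [1].

The theorem extends to the first coefficient for any $K$. Indeed, a division for $K$ exposures yields a division for one exposure after simulating the other $K-1$ with known SNP effects and zero causal effects.

#### 4.5.2 Pilot thinning

**Theorem 2** (Uniform division of information). Under Assumption 1, pilot thinning satisfies, for every effect distribution and every fold $i$,

$$
E\Big[\min\big\{1,\ \|\mathcal I^{-1/2}\mathcal I_i\mathcal I^{-1/2}-\epsilon_iI\|\big\}\ \mathbf 1\{\lambda_{\min}(\mathcal I)\ge\delta^{-3}\log p\}\Big]\le C\delta .
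$$

Here $\|\cdot\|$ is the operator norm, and $C$ depends only on $K,\kappa,\|\beta_0\|$ and $\epsilon_i$.

There is no condition on the size of individual effects or on the condition number of $\mathcal I$. In both configurations of Theorem 1, $\mathcal I/J\to1$ in probability, so pilot thinning into equal folds with $\delta=p^{-1/7}$ gives $\mathcal I_i/J\to1/2$.

The theorem also controls the fixed-effect quantities of [1]. Let $M=\sum_j\gamma_j\gamma_j^T$ and $M_i=\sum_jf_{ji}\gamma_j\gamma_j^T$, with smallest eigenvalues $\mu$ and $\mu_i$. Let $p_i$ be the number of SNPs in fold $i$.

**Corollary 1.** Suppose the $\gamma_j$ are fixed, $\mu/\sqrt p\to\infty$ and $\delta=p^{-1/7}$. Then $M^{-1/2}M_iM^{-1/2}\to\epsilon_iI$ in probability as $p\to\infty$, and

$$
\frac{\mu_i}{\sqrt{p_i}}=\{\sqrt{\epsilon_i}+o_P(1)\}\frac{\mu}{\sqrt p},\qquad
\frac{\mu_i^2}{\mu_i+p_i}=\{\epsilon_i+o_P(1)\}\frac{\mu^2}{\mu+p}.
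$$

The ratio $\mu^2/(\mu+p)$ corresponds to the squared convergence rate $r_n^2$ in [1]. Ordinary thinning replaces it by $\epsilon_i^2\mu^2/(\epsilon_i\mu+p)$.

#### 4.5.3 Minimax optimality

Take two equal folds, $V_j=I$ and $\beta_0=0$. Define the minimax shortfall

$$
\mathcal R(p,\Lambda)=\inf\ \sup_\pi\ E\max_{i=1,2}\Big\{\tfrac12-\lambda_{\min}\big(\mathcal I^{-1/2}\mathcal I_i\mathcal I^{-1/2}\big)\Big\}_+ .
$$

The infimum is over all sequential divisions. The supremum is over effect distributions with $\lambda_{\min}(\mathcal I)\ge\Lambda$ almost surely.

**Theorem 3** (Cube-root law). Fix $K$ and $\nu\in(0,3/4]$. There are constants $c,C>0$ such that, for all sufficiently large $p$:

(i) if $p^\nu\le\Lambda\le p^{3/2-\nu}$, then $c(\log p/\Lambda)^{1/3}\le\mathcal R(p,\Lambda)\le C(\log p/\Lambda)^{1/3}$;

(ii) if $\log p\le\Lambda\le p^{1/20}$, then $c(\log p/\Lambda)^{1/2}\le\mathcal R(p,\Lambda)\le C(\log p/\Lambda)^{1/3}$.

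Moreover, as $p\to\infty$, $\mathcal R(p,\Lambda)\to0$ if and only if $\Lambda/\log p\to\infty$.

The lower bounds hold even if the division knows $\pi$. Part (i) includes the usual many-weak-instrument regime $\Lambda\asymp p$. The exponent $3/2$ cannot be raised, because ordinary thinning beats the cube-root rate when $\Lambda\ge p^{3/2+\nu}$ (Remark S1). All proofs are in the Supplement.

---

# Supplement

## S1 Proofs

The constants $c,C>0$ may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

### S1.1 Information in a fold

*Proof of Proposition 1.* The pilot's decisions depend only on what it has observed, so they contribute no parameter-dependent factor to the likelihood. At $h=0$, the likelihood of $(\mathcal F,\mathcal D_i)$ is therefore proportional to

$$
\prod_j\exp\Big\{\theta_j^T\Omega_j^{-1}(T_j^{(0)}+T_j^{(i)})-\tfrac12(\tau_j+f_{ji})\theta_j^T\Omega_j^{-1}\theta_j\Big\}. \tag{S1}
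$$

The likelihoods of the pilot alone and of all observations have the same form. Three consequences are used below:

- The SNPs, with their effects and remaining pieces, are independent given $\mathcal F$.
- The mean $m_{ji}$ depends only on $\tau_j+f_{ji}$ and $T_j^{(0)}+T_j^{(i)}$.
- The posterior mean given all observations is $m_j$, so $m_{ji}=E(m_j\mid\mathcal F,\mathcal D_i)$.

The last fact gives $E(f_{ji}m_jm_j^T)=E(f_{ji}m_{ji}m_{ji}^T)+E(f_{ji}d_{ji}d_{ji}^T)$. Summing proves (3).

By (2), the score of $(\mathcal F,\mathcal D_i)$ for $h$ is $\sum_jm_{ji}(R_j^{(0)}+R_j^{(i)})$. The power of a test $\varphi$ thus has directional derivative

$$
E\Big\{(\varphi-\alpha)\sum_jv^Tm_{ji}(R_j^{(0)}+R_j^{(i)})\Big\}.
$$

Given $\mathcal F$, the statistic $T^{(i)}$ is complete and sufficient at $\beta_0$. Hence $E(\varphi\mid\mathcal F,T^{(i)})=\alpha$, and the terms with $R_j^{(0)}$ vanish. Given $(\mathcal F,T^{(i)})$, the remaining sum is $N(0,v^T\mathcal I_iv)$. Rejecting in its upper $\alpha$ tail maximizes the derivative and gives the stated value. The full data are the case $\tau_j=0$, $f_{ji}=1$. ∎

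### S1.2 Fixed divisions

Stack the data as $Y\sim N(\Theta,I_{2p})$ and condition on $\omega$. The first lemma combines the factorization argument for exponential families in [6] with Cramér's theorem: if a sum of two independent random vectors is normal, then both are normal, possibly degenerate.

**Lemma S1.** For every fixed division there is a matrix $0\preceq A\preceq I$ such that $\mathcal D_1$ and $\mathcal D_2$ have sufficient statistics $X_1\sim N(A\Theta,A)$ and $X_2\sim N((I-A)\Theta,I-A)$.

*Proof.* The likelihood ratio of the pair of folds against $\Theta=0$ is $\exp(\Theta^TY-|\Theta|^2/2)$. By independence, it is a function of $\mathcal D_1$ times a function of $\mathcal D_2$. The means allowed by the model span $\mathbb R^{2p}$. Taking logarithms at a basis of such means gives $Y=X_1(\mathcal D_1)+X_2(\mathcal D_2)$ almost surely.

Under $\Theta=0$, Cramér's theorem shows that both summands are normal. We may center them, and their covariances are $A$ and $I-A$ for some $A$. Integrating out $\mathcal D_2$ shows that the likelihood ratio of $\mathcal D_1$ is $\exp(\Theta^TX_1-\Theta^TA\Theta/2)$. The same argument applies to $\mathcal D_2$. ∎

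The next lemma is a linearized form of the Gaussian Hölder inequality in [17]. We give a direct proof.

**Lemma S2.** Let $\xi\sim N(0,B)$ have blocks $\xi_j$, with $B\preceq I$ and $B_{jj}\succeq I/2$. For square-integrable $\psi_j$,

$$
\operatorname{var}\sum_j\psi_j(\xi_j)\le2\sum_j\operatorname{var}\psi_j(\xi_j).
$$

*Proof.* Write $\xi_j=L_jZ$, where $Z$ is standard normal and $L_j$ is the $j$th block row of $B^{1/2}$. The orthogonal projections $P_j=L_j^TB_{jj}^{-1}L_j$ satisfy $\sum_jP_j\preceq2B\preceq2I$.

On Hermite polynomials of degree $l\ge1$, conditional expectation given $\xi_j$ acts as $P_j^{\otimes l}\preceq P_j\otimes I^{\otimes(l-1)}$. Therefore $\sum_jE\{E(\psi\mid\xi_j)^2\}\le2E\psi^2$ for every centered $\psi(Z)$. Center the $\psi_j$ and take $\psi=\sum_j\psi_j$. Then

$$
E\psi^2=\sum_jE\{\psi_jE(\psi\mid\xi_j)\}\le\Big(\sum_jE\psi_j^2\Big)^{1/2}(2E\psi^2)^{1/2},
$$

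which gives the claim. ∎

*Proof of Theorem 1.* Let $u=(1,1)^T/\sqrt2$, $v=(-1,1)^T/\sqrt2$ and $w_j=u^TA_{jj}u$, where $A_{jj}$ is the block of $A$ for SNP $j$.

*Configuration (a).* At $\beta_0=-1$, the derivative of the mean of $Y_j$ with respect to $h$ is $\theta_ju$. Lemma S1 gives

$$
J_1/J=w_j,\qquad J_2/J=1-w_j. \tag{S2}
$$

*Configuration (b), full data.* This is a sparse mixture calibrated as in [18]. Put $\vartheta_j=2\theta_j\in\{0,a\}$. At $\beta_0=1$, the mean of $Y_j$ is $\vartheta_ju$ and its derivative is $\vartheta_jv/2$.

Let $q=P(\vartheta_j=a\mid Y_j)$. Given $\vartheta_j=a$, its log-odds are

$$
\log\frac{\rho}{1-\rho}+\frac{a^2}{2}+O_P(a)=\frac s2\log(1/\rho)+O_P(a),
$$

which tend to infinity. Since $Eq^2=\rho E(q\mid\vartheta_j=a)$,

$$
4J=pa^2Eq^2=\{1+o(1)\}p\rho a^2. \tag{S3}
$$

Also $\operatorname{var}\mathcal I\le a^2J$, which justifies the statement $\mathcal I/J\to1$ in Section 4.5.2.

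*Configuration (b), first fold.* Let $B=(A+I)/2$ and $X=B\Theta+\xi$, with $\xi\sim N(0,B)$. We can simulate $X_1$ by adding $N(0,A-AB^{-1}A)$ noise to $AB^{-1}X$. Hence $J_1$ is at most the information in $X$.

Twice the score of $X$ is $E(\sum_j\vartheta_jv^T\xi_j\mid X)$. By Jensen's inequality,

$$
4J_1\le E\Big(\sum_jS_j\Big)^2,\qquad S_j=E(\vartheta_jv^T\xi_j\mid X,\vartheta_{-j}),
$$

where $\vartheta_{-j}$ denotes all the other effects.

Given $(X,\vartheta_{-j})$, we know $Z_j=\vartheta_jB_{jj}u+\xi_j$. The posterior probability $q_j$ of $\vartheta_j=a$ has log-odds

$$
\log\frac\rho{1-\rho}+au^TZ_j-\frac{a^2(1+w_j)}4,
$$

and $S_j=aq_jv^T(Z_j-aB_{jj}u)$. Thus $S_j$ is a centered function of $(\vartheta_j,\xi_j)$ alone. Apply Lemma S2 conditionally on $\vartheta$. The conditional means $E(S_j\mid\vartheta_j)$ are independent, so the law of total variance gives $4J_1\le2\sum_jES_j^2$.

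By the definition of $q_j$,

$$
ES_j^2=\rho a^2E\{q_j(v^T\xi_j)^2\mid\vartheta_j=a\}\le\rho a^2 .
$$

If $w_j\le1-s$, then given $\vartheta_j=a$ the log-odds of $q_j$ are at most $-(s^2/4)\log(1/\rho)+au^T\xi_j+o(1)$. They tend to $-\infty$ in probability, uniformly in $A$ and $j$. The Cauchy–Schwarz inequality then gives $ES_j^2=o(\rho a^2)$. Together with (S3), this yields, uniformly in $A$,

$$
J_1/J\le\frac2p\#\{j:w_j>1-s\}+o(1). \tag{S4}
$$

*Conclusion.* If property (a) fails, (S2) gives $P(w_j>1-s)\le\eta$ for all $j$. Averaging (S4) over $\omega$ gives $EJ_1/J\le2\eta+o(1)$. If property (b) also fails, then $EJ_1/J\ge s(1-\eta)$, a contradiction for large $p$.

For equal thinning, $A=I-A=I/2$, and the count in (S4) is zero for both folds. ∎

### S1.3 Pilot thinning

The following property of the exchange algorithm is standard; see [16].

**Lemma S3.** For every $j\notin\mathcal S$, $x_j^TG^{-1}x_j\le2K/N$.

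*Proof.* Let $G_+=G+x_jx_j^T$ and $\ell_l=x_l^TG_+^{-1}x_l$ for $l\in\mathcal S\cup\{j\}$. Deleting $l$ multiplies $\det G_+$ by $1-\ell_l$. No exchange improves $\mathcal S$, so $\ell_j$ is the smallest of these $N+1$ numbers. Their sum is at most $K$. Hence

$$
x_j^TG^{-1}x_j=\frac{\ell_j}{1-\ell_j}\le\frac K{N+1-K}\le\frac{2K}N. \qquad ∎
$$

*Proof of Theorem 2.* Fix $i$. Write $\epsilon=\epsilon_i$, $\Lambda=\delta^{-3}\log p$ and $\mathcal E=\{\mathcal I\succeq\Lambda I\}$. Note that $\Lambda\ge1$ and $N\delta^{-1}\log p\le C\Lambda$.

We may generate the folds by first thinning every SNP into a pilot and pieces with fractions $(1-\delta)\epsilon_1,(1-\delta)\epsilon_2,\dots$. For $j\notin\mathcal S$, the pieces other than the pilot are then added together and assigned to one fold. Let $\mathcal G$ contain the pilot and the $i$th piece of every SNP, and put

$$
m_j^*=E(\theta_j\mid\mathcal G),\qquad d_j=m_j-m_j^* .
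$$

The set $\mathcal S$ is $\mathcal G$-measurable. Given $\mathcal G$, the $d_j$ are independent and centered.

Let $\chi_j$ indicate assignment to fold $i$ in step 4. By (S1), $m_{ji}=m_j^*$ for $j\in\mathcal S$, and $m_{ji}=m_j$ for $j\notin\mathcal S$ with $\chi_j=1$. Therefore

$$
\frac{\mathcal I_i}{1-\delta}-\epsilon\mathcal I
=\sum_{j\notin\mathcal S}(\chi_j-\epsilon)m_jm_j^T-\epsilon\sum_{j\in\mathcal S}\big(m_j^*d_j^T+d_jm_j^{*T}+d_jd_j^T\big). \tag{S5}
$$

We bound each term on $\mathcal E$ after multiplying on both sides by $\mathcal I^{-1/2}$.

*Step 1: estimation errors.* With $e_j=\theta_j-T_j\sim N(0,\Omega_j)$, we have $\theta_j-m_j=e_j-E(e_j\mid T_j)$. Jensen's inequality gives $E\exp(|\theta_j-m_j|^2/C)\le2$, whatever $\pi$ is. The same bound holds for $\theta_j-m_j^*$, because $\mathcal G$ contains a piece with fraction at least $\epsilon/2$.

Also $\sqrt\delta(x_j-\sigma_j\theta_j)\sim N(0,V_j)$ and $1\le\sigma_j\le C$. A union bound now shows that

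$$
\zeta=1+\max_j\frac{\delta|x_j-\sigma_jm_j|^2+|d_j|^2}{\log p}
$$

satisfies $E\zeta\le C$.

*Step 2: SNPs that are split.* On $\mathcal E$,

$$
G\preceq I+C\mathcal I+2N\zeta\delta^{-1}(\log p)I\preceq C\zeta\mathcal I .
$$

For $j\notin\mathcal S$, Lemma S3 then gives

$$
m_j^T\mathcal I^{-1}m_j\le2x_j^T\mathcal I^{-1}x_j+\frac{2\zeta\log p}{\delta\Lambda}\le C\zeta\delta^2 .
$$

Condition on everything except the assignments $\chi_j$. The normalized first sum in (S5) has expected squared Frobenius norm at most

$$
\sum_{j\notin\mathcal S}(m_j^T\mathcal I^{-1}m_j)^2\le C\zeta\delta^2\sum_jm_j^T\mathcal I^{-1}m_j=CK\zeta\delta^2 .
$$

Its expected norm on $\mathcal E$ is thus at most $C\delta$.

*Step 3: SNPs that are thinned.* The normalized sum of the $d_jd_j^T$ has norm at most $N\zeta\log p/\Lambda\le C\zeta\delta$.

For the cross terms, put

$$
H=I+\sum_{j\in\mathcal S}m_j^*m_j^{*T},\qquad U=H^{-1/2}\sum_{j\in\mathcal S}m_j^*d_j^T .
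$$

Since $H$ is $\mathcal G$-measurable, conditional independence of the $d_j$ gives

$$
E\|U\|_F^2=E\sum_{j\in\mathcal S}|H^{-1/2}m_j^*|^2|d_j|^2\le K(\log p)E\zeta .
$$

On $\mathcal E$, $H\preceq I+2\mathcal I+2N\zeta(\log p)I\preceq C\zeta\mathcal I$. Each normalized cross term therefore has norm at most $C(\zeta/\Lambda)^{1/2}\|U\|_F$. By the Cauchy–Schwarz inequality, its expectation is at most $C(\log p/\Lambda)^{1/2}\le C\delta$.

Finally, the factor $1-\delta$ in (S5) contributes at most $\delta$. ∎

**Remark S1.** Step 3 also applies with no pilot and with $\mathcal S$ containing all SNPs, omitting $x_j$ from $\zeta$. For $\Lambda\ge p\log p$, it bounds the expected error of ordinary thinning on $\{\mathcal I\succeq\Lambda I\}$ by

$$
C\{p\log p/\Lambda+(\log p/\Lambda)^{1/2}\}.
$$

This is $o\{(\log p/\Lambda)^{1/3}\}$ when $\Lambda\ge p^{3/2+\nu}$.

*Proof of Corollary 1.* The distribution of the fractions does not depend on $\beta$. Apply Theorem 2 with $\beta_0=0$ and point masses at the $\gamma_j$, so that $\mathcal I=M$ and $\mathcal I_i=M_i$. The condition $\mu\ge p^{3/7}\log p$ holds eventually. This proves the matrix limit and $\mu_i/\mu\to\epsilon_i$. Since $N=o(p)$, the law of large numbers gives $p_i/p\to\epsilon_i$. ∎

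### S1.4 Minimax optimality

*Proof of Theorem 3.* The upper bounds follow from Theorem 2 with $\delta=(\log p/\Lambda)^{1/3}$, and are trivial if this exceeds $1/2$. The upper bound holds for every $\Lambda$. The final assertion therefore follows from (ii) and the fact that $\mathcal R$ is nonincreasing in $\Lambda$.

For the lower bounds, fix any sequential division. All limits below are uniform in the division and in $\Lambda$.

*Step 1: the effect distribution.* Give $K$ SNPs the fixed effects $\sqrt\Lambda$ times the $K$ coordinate vectors, so that $\mathcal I\succeq\Lambda I$. The other $n=p-K$ SNPs affect only the first exposure. From now on, $\theta_j,T_j,m_j,\mathcal I$ and $\mathcal I_i$ denote first coordinates or first diagonal entries.

For $j\le n$, let $\theta_j=a$ with probability $\rho=k/n$, and call such a SNP a *spike*. Otherwise let $\theta_j=\pm b$ with equal probabilities. Take $k=r^{-2}$ and $a^2=\Lambda/k$, with the following choices.

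| Case | $r$ | $a^2$ | $b^4$ | $t_0$ |
|---|---|---|---|---|
| (i) | $(\log p/\Lambda)^{1/3}$ | $(\log p)/r$ | $\min(1,\Lambda/p)$ | $\nu r/4$ |
| (ii) | $(2.4\log p/\Lambda)^{1/2}$ | $2.4\log p$ | $0$ | $1/10$ |

In case (i), $\rho\le2p^{-2\nu/3}$ and $e^{a^2t_0}=p^{\nu/4}$. In case (ii), $\rho\le2p^{-0.95}$ and $e^{a^2t_0}=p^{0.24}$. Thus in both cases

$$
k\ge0.4,\qquad t_0\ge cr,\qquad a^2t_0\to\infty,\qquad\rho e^{a^2t_0}\to0 .
$$

After observing a fraction $t$ of a SNP with total $z$, the posterior odds of a spike are

$$
\frac\rho{1-\rho}\,\frac{\exp(az-a^2t/2)}{\cosh(bz)\exp(-b^2t/2)}. \tag{S6}
$$

For a fully observed spike, the log-odds are at least $\log\rho+a^2/2-O_P(a)$. Since $\rho\ge0.4/p$ and $a^2\ge2.4\log p$,

$$
P(m_j\ge0.9a\mid\theta_j=a)\to1. \tag{S7}
$$

*Step 2: reduction.* With $q=P(\theta_j=a\mid T_j)$, we have $m_j=qa+(1-q)b\tanh(bT_j)$. Convexity gives $m_j^2\le qa^2+(1-q)b^4T_j^2$, so $Em_j^2\le\rho a^2+2b^4$. Since $|m_j|\le a$,

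$$
E\mathcal I\le4\Lambda,\qquad\operatorname{var}\mathcal I\le3a^2\Lambda=3r^2\Lambda^2. \tag{S8}
$$

Put

$$
\Delta_i=\mathcal I/2-\mathcal I_i,\qquad W=E(\Delta_1+\Delta_2),\qquad Q=E(\Delta_1)_++E(\Delta_2)_+ .
$$

By (3), $W$ is a sum of nonnegative terms. Hence

$$
Q\ge W,\qquad E|\Delta_1|+E|\Delta_2|=2Q-W\le2Q. \tag{S9}
$$

It suffices to prove $Q\ge cr\Lambda$. To see this, note that the shortfall is at least $\{(\Delta_1)_++(\Delta_2)_+\}/(2\mathcal I)$, and that the numerator is at most $\mathcal I$. For $L\ge8$, (S8) gives

$$
E\big(\mathcal I\,\mathbf 1\{\mathcal I>L\Lambda\}\big)\le\frac{4\operatorname{var}\mathcal I}{L\Lambda}\le\frac{12r^2\Lambda}L .
$$

The expected shortfall is therefore at least $(Q-12r^2\Lambda/L)/(2L\Lambda)$. As $r\le2$, a large constant $L$ makes this at least a constant multiple of $r$.

*Step 3: four classes of SNPs.* Call SNP $j\le n$ *long* if $\tau_j>t_0$. Call it *unresolved* if

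$$
\tau_j\le t_0\quad\text{and}\quad|T_j^{(0)}-a\tau_j|\le10\sqrt{t_0}.
$$

By the maximal inequality for Brownian motion, a spike is neither long nor unresolved with probability at most $0.01$. For an unresolved SNP and large $p$, (S6) gives

$$
q_j:=P(\theta_j=a\mid\mathcal F)\le C\rho\exp(a^2t_0/2+10a\sqrt{t_0})\le\rho e^{a^2t_0}=o(1). \tag{S10}
$$

Consider four $\mathcal F$-measurable classes:

- long SNPs;
- unresolved SNPs with $\min(f_{j1},f_{j2})\ge1/4$;
- unresolved SNPs with $f_{j1}<1/4$;
- unresolved SNPs with $f_{j2}<1/4$.

Together they contain at least $0.99k$ spikes in expectation. One of them, denoted $\mathcal C$, therefore satisfies

$$
E\sum_{j\in\mathcal C}q_j=E\#\{j\in\mathcal C:\theta_j=a\}\ge k/5. \tag{S11}
$$

We treat the possibilities in turn.

*Step 4: $\mathcal C$ is the class of long SNPs.* By (3), (S7) and (S11),

$$
W\ge t_0E\sum_{j\in\mathcal C}m_j^2\ge ct_0ka^2\ge cr\Lambda .
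$$

*Step 5: $\mathcal C$ is the class with both fractions at least $1/4$.* By (3),

$$
W\ge\tfrac14E\sum_{j\in\mathcal C}d_{j1}^2 .
$$

In case (ii), fold 1 and the pilot together contain at most a fraction $3/4$ of each $j\in\mathcal C$. For a spike in $\mathcal C$, (S6) bounds the corresponding log-odds by

$$
\log\rho+3a^2/8+O_P(a)\le-0.05\log p+O_P(a).
$$

The random term is at most $a$ times the maximum of a standard Brownian motion on $[0,1]$, so the bound is uniform over divisions. With (S7), it follows that $d_{j1}\ge0.8a$ for all spikes in $\mathcal C$ except an expected number $o(k)$. Hence $W\ge cka^2\ge cr\Lambda$.

In case (i), (S10) and (S11) imply $E|\mathcal C|\ge cp^{1-\nu/4}$. We claim that

$$
E(d_{j1}^2\mid\mathcal F)\ge cb^4\qquad(j\in\mathcal C). \tag{S12}
$$

The function $m(z)=E(\theta_j\mid T_j=z)$ has derivative $\operatorname{var}(\theta_j\mid T_j=z)$. For $|z|\le3$, the posterior probabilities of $b$ and $-b$ are both bounded below, so $m'(z)\ge cb^2$.

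For $j\in\mathcal C$ and large $p$, $|T_j^{(0)}|\le at_0+10\sqrt{t_0}\le1$. Given $\mathcal F$, the event $\{\theta_j=\pm b,\ |T_j^{(1)}|\le1\}$ has probability at least $c$. On this event, condition also on $(\theta_j,T_j^{(1)})$. Then $m_{j1}$ is constant, while $T_j^{(2)}$ has density at least $c$ on $[-1,1]$. On that interval, $m_j=m(T_j^{(0)}+T_j^{(1)}+T_j^{(2)})$ has slope at least $cb^2$ as a function of $T_j^{(2)}$. This proves (S12).

Consequently, using $p^\nu\le\Lambda\le p^{3/2-\nu}$,

$$
W\ge cp^{1-\nu/4}b^4=cp^{-\nu/4}\min(p,\Lambda)\ge c\Lambda^{2/3}(\log p)^{1/3}=cr\Lambda .
$$

*Step 6: $\mathcal C$ is the class with $f_{ji}<1/4$, for $i=1$ or $2$.* Given $\mathcal F$, the variable $\Delta_i$ is a constant plus the sum of the independent variables $X_j=m_j^2/2-f_{ji}m_{ji}^2$, $j\le n$. Take a conditionally independent copy of the effects and the folds, denoted by primes. Let

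$$
N_0=\#\{j\in\mathcal C:\ \theta_j=a,\ m_j\ge0.9a,\ |m_j'|\le0.1a\}.
$$

Since $|m_{ji}|\le a$, every SNP counted by $N_0$ has

$$
X_j-X_j'\ge(0.405-0.25-0.005)a^2=0.15a^2 .
$$

For $j\in\mathcal C$, Markov's inequality and (S10) give

$$
P(|m_j'|>0.1a\mid\mathcal F)\le10(q_j+b/a)=o(1).
$$

Hence (S7) and (S11) imply $EN_0\ge k/6$ for large $p$. As $N_0$ is at most the number of spikes, $EN_0^2\le k+k^2\le4k^2$. Hölder's inequality yields

$$
E\sqrt{N_0}\ge\frac{(EN_0)^{3/2}}{(EN_0^2)^{1/2}}\ge c\sqrt k .
$$

Given $\mathcal F$, the differences $X_j-X_j'$ are independent and symmetric. By Khintchine's inequality,

$$
2E|\Delta_i|\ge E\Big|\sum_j(X_j-X_j')\Big|\ge cE\Big\{\sum_j(X_j-X_j')^2\Big\}^{1/2}\ge ca^2\sqrt k=cr\Lambda .
$$

In each of Steps 4–6, (S9) gives $Q\ge cr\Lambda$. Step 2 completes the proof. ∎
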